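\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Vol}{\operatorname{Vol}}

\title{Query-optimal DBSCAN via adaptive similarity queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DBSCAN clusters a dataset through its $\epsilon$-neighborhood graph. Jiang, Jang and Łącki showed that well-separated clusters in $\mathbb{R}^D$ can be recovered exactly by testing $O(\epsilon^{-D}n\log n)$ random pairs of points for adjacency. We give an adaptive procedure with the same guarantee under the same assumption, and we determine the query complexity of the problem. When the noise region is bounded, the procedure uses $O(\epsilon^{-D}n)$ expected queries and time as soon as $n\gtrsim\epsilon^{-D}\log(1/\epsilon)$. Both orders are optimal for every nontrivial distribution, and every non-adaptive method loses a factor of $\log(1/\epsilon)$. For unrestricted noise of mass $q$, we show that the minimax number of queries is asymptotic to $q(1-q)\frac{n}{\mu}\log\frac{1}{\mu\delta}$, where $\mu$ is the guaranteed mass of an $\epsilon$-ball centered in a cluster and $\delta$ is the failure probability.
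\end{abstract}

\section{Introduction}

DBSCAN \cite{ester} is a standard method for finding clusters of unknown number and shape in noisy data. It joins points at distance at most $\epsilon$ and forms clusters from the connected pieces of high degree. Building this graph is the expensive part. If the data can only be accessed by asking whether two given points are neighbors, it takes $\binom n2$ queries.

Jiang, Jang and Łącki \cite{sng} showed that most of these queries can be skipped. Their algorithm, SNG-DBSCAN, tests uniformly random pairs. Suppose the clusters are well separated and every $\epsilon$-ball centered in a cluster has probability at least $\mu\asymp\epsilon^D$. Their main theorem gives exact recovery with probability $1-O(\delta)$ from $O(\frac n\mu\log\frac n\delta)$ queries, for $n$ large. They proposed adaptive sampling as a direction for further work and gave no lower bound.

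The logarithm pays for estimating the degree of every point and for keeping every point from being isolated. Both costs can be reduced. A point has the same label as any of its neighbors, so it can stop searching when it finds one. Degrees are then needed for only a few points. A random subgraph with a constant number of hits per point in the sparsest regions, though it may be disconnected, is enough to hold each cluster together.

We turn these observations into an algorithm, ANG-DBSCAN, and prove matching lower bounds. Under the assumption of \cite{sng}, in fixed dimension, the results are as follows.
\begin{itemize}
\item If the noise has mass $q$, then $O(\frac n\mu(1+q\log\frac1{\mu\delta}))$ expected queries suffice. If the noise region is bounded, $O(\epsilon^{-D}n)$ suffice. The required sample size is $O(\frac1\mu\log\frac1{\mu\delta})$ (Theorem~\ref{thm:main}).
\item The first bound is minimax optimal for $q\le1/2$. For fixed $0<q<1$, a variant of the algorithm attains the optimal leading constant $q(1-q)$ (Theorem~\ref{thm:minimax}).
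\item For every fixed distribution with two clusters, or with one cluster and some noise, $\Omega(\epsilon^{-D}n)$ queries and $\Omega(\epsilon^{-D}\log\frac1\epsilon)$ samples are necessary. The non-adaptive complexity is $\Theta(\epsilon^{-D}n\log\frac1\epsilon)$ (Theorem~\ref{thm:instance}).
\end{itemize}

\section{Related Work}

The closest work is \cite{sng}, whose statistical model and one-bit queries we keep. We know of no better published guarantee for this problem in that model. DBSCAN++ \cite{dbscanpp} compares all points with a subsample and has Hausdorff guarantees for level sets. Using such a subsample is the natural way to trade $\log n$ for $\log(1/\epsilon)$, and we claim no novelty for that idea. Theorem~\ref{thm:instance} shows that non-adaptive queries cannot do better.

Other fast methods use stronger access to the data. Grids, hashing and random projections \cite{gantao,emz,xupham} need coordinates. Mo, Song and Ding \cite{mo} use real-valued distances and the triangle inequality in doubling metrics. Their time bound is linear in $n$ for a bounded number of outliers, but has a term of order $n$ times the number of outliers, which here is about $qn$. Our lower bounds do not apply to these stronger models.

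Learning a partition from same-cluster queries \cite{black} corresponds to the case where every cluster is a clique. For noisy versions, lower bounds based on changing the label of one vertex appear in \cite{yun,mazumdar}. Our switching arguments are in that spirit.

Several ingredients of our upper bound are known. Stopping at the first similar representative is the idea of the leader algorithm \cite{hartigan} and of pivot methods for correlation clustering \cite{qecc}. Broutin, Devroye and Lugosi \cite{bdl} showed that very sparse random subgraphs of geometric graphs have a component containing almost all vertices. Penrose \cite{penrose} identified isolated vertices as the obstacle to connectivity under independent edge sampling. We also use the ball-shrinking device of Rogers \cite{rogers} and the random-order proof of the Caro--Wei bound \cite{alon}. We prove the versions that we need.

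\section{Algorithm}

A \emph{query} names two indices $i\ne i'$ and learns whether $|x_i-x_{i'}|\le\epsilon$. An algorithm has no other access to the data $X_{[n]}=\{x_1,\dots,x_n\}$. It is \emph{non-adaptive} if it chooses all its queries before seeing any answer. We write $Q$ for the number of queries. A point \emph{scans} a list by being queried against its members in order, until the first positive answer or the end of the list.

\begin{algorithm}[H]
\caption{Adaptive Neighborhood Graph DBSCAN (ANG-DBSCAN)}
\label{alg}
\textbf{Inputs:} query access to $X_{[n]}$, integers $M,m,k$ with $M+m\le n$, and MinPts.

Call $x_1,\dots,x_M$ \emph{landmarks} and $x_{M+1},\dots,x_{M+m}$ \emph{reference points}. Every positive answer is recorded as an edge of a graph $G$ on $X_{[n]}$.
\begin{algorithmic}[1]
\State Query each reference point against $k$ reference points drawn uniformly with replacement, ignoring draws of itself.
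\State For $i\le M$, let $x_i$ scan $x_1,\dots,x_{i-1}$. If it finds no neighbor, call it a \emph{root}.
\State Query each root against all reference points. Mark it \emph{core} if it has at least MinPts neighbors among them. Every other landmark inherits the status of the neighbor it found in Step 2.
\State For $i>M$, let $x_i$ scan the landmarks. In the \emph{pruned} variant, it scans only the core landmarks.
\State \textbf{return} the connected components of $G$ that contain a core landmark.
\end{algorithmic}
\end{algorithm}

Step 1 is the sampling step of SNG-DBSCAN, run on a subsample and without the logarithmic factor in the rate. Steps 2 to 4 attach the remaining cluster points to the large components that it creates. Points outside the returned components are declared noise. The running time is $O(n+Q)$. The basic variant is preferable when noise points have many neighbors, and the pruned variant when the noise is diffuse.

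\section{Theoretical Analysis}

The points $x_1,\dots,x_n$ are drawn independently from a distribution $\cP$. We first analyze Algorithm~\ref{alg}. We then prove lower bounds in two settings: the worst case over the model, and an arbitrary fixed distribution. Logarithms are natural, $B(x,r)$ is the closed ball, and $v_D$ is the volume of the unit ball. All proofs are in the Appendix.

\subsection{Recovering Well-Separated Clusters}

We use Assumption 1 of \cite{sng} unchanged. Its three conditions concern density, separation and thickness.

\begin{assumption}\label{ass}
$\cP$ has a density $p$ on $\mathbb{R}^D$. There are compact connected sets $C_1,\dots,C_\ell$ with $\ell\ge1$, a measurable noise region $N$, and constants $R_s,R_0,\rho,\lambda_C,\lambda_N>0$ with the following properties. Write $C=\bigcup_jC_j$ and $\cX=C\cup N$.
\begin{itemize}
\item $p\ge\lambda_C$ on $C$, $p\le\lambda_N<\rho\lambda_C$ on $N$, and $p=0$ outside $\cX$.
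\item Any two of the sets $C_1,\dots,C_\ell,N$ are at distance at least $R_s$.
\item $\Vol(B(x,r)\cap C_j)\ge\rho v_Dr^D$ whenever $x\in C_j$ and $0<r<R_0$.
\end{itemize}
\end{assumption}

As in \cite{sng}, we always take $\epsilon<\min\{R_0,R_s\}$. An algorithm \emph{succeeds} if it returns exactly the nonempty sets $C_j\cap X_{[n]}$, in any order. Put
\[
\mu=\rho\lambda_Cv_D\epsilon^D,\qquad g=1-\frac{\lambda_N}{\rho\lambda_C},\qquad q=\cP(N),\qquad b(x)=\cP(B(x,\epsilon)).
\]
For $0<\delta\le1/3$, let $L_0=\log\frac4{\mu\delta}$ and $L=L_0+D\log(8DL_0)$. For fixed $D$ we have $L=O(L_0)$, and $L/L_0\to1$ as $\mu\delta\to0$. The hyperparameters are
\begin{equation}\label{eq:par}
\begin{aligned}
M&=\Big\lceil\tfrac1\mu\min\big\{(1+\tfrac1{L_0})L,\ \log\tfrac{4n}\delta\big\}\Big\rceil,&
m&=\big\lceil16\max\{2^D,g^{-2}\}L/\mu\big\rceil,\\
k&=\lceil192\cdot2^D/\mu\rceil,&
\text{MinPts}&=(1-g/2)\mu m.
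\end{aligned}
\end{equation}
Note that $M\le2L/\mu\le m$. The next three lemmas assume Assumption~\ref{ass}, these settings, and $n\ge2m$. The argument has three steps:
\begin{enumerate}
\item Step 1 builds a connected backbone that passes near every point of a cluster (Lemma~\ref{lem:backbone}).
\item Testing the roots classifies all landmarks correctly (Lemma~\ref{lem:core}).
\item Every cluster point finds a landmark, scans are short, and roots are few (Lemma~\ref{lem:scan}).
\end{enumerate}

The first lemma takes the place of the min-cut argument in \cite{sng}. It asks for less than connectivity, which is why $k$ contains no logarithm.

\begin{lemma}[Backbones]\label{lem:backbone}
With probability at least $1-\delta/2$, each $C_j$ contains a set $K_j$ of reference points that is connected by edges from Step 1 and meets $B(x,\epsilon)$ for every $x\in C_j$.
\end{lemma}

Next we show that the degree test separates cluster landmarks from noise.

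\begin{lemma}[Core landmarks]\label{lem:core}
Except with probability $Me^{-2L}\le\delta/4$, the core landmarks are exactly the landmarks in $C$.
\end{lemma}

The length of a scan and the number of roots are both controlled by
\[
\Phi=\int\min\{1/b(x),\,M\}\,d\cP(x).
\]
Let $\mathrm{Pack}(N)$ be the supremum of the sizes of subsets of $N$ whose pairwise distances exceed $\epsilon$.

\begin{lemma}[Scans]\label{lem:scan}
With probability at least $1-\delta/4$, every $x_i\in C$ with $i>M$ has a landmark as a neighbor. The expected length of each scan in Step 2, and in Step 4 of the basic variant, is at most $\Phi$. So is the expected number of roots. Moreover,
\[
\Phi\le1/\mu+\min\{qM,\ \mathrm{Pack}(N)\}.
\]
\end{lemma}

Together the lemmas give the main result.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds, $\epsilon<\min\{R_0,R_s\}$, $0<\delta\le1/3$ and $n\ge2m$. With the settings \eqref{eq:par}, each variant of Algorithm~\ref{alg} succeeds with probability at least $1-\delta$, and
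\begin{align*}
\E Q&\le(n+m)\Phi+mk&&\text{for the basic variant,}\\
\E Q&\le n\big(q(1-q)M+2/\mu\big)+2m\Phi+mk&&\text{for the pruned variant.}
\end{align*}
In particular, up to a factor depending only on $D$, the basic variant has
\[
\E Q\ \lesssim\ \frac n\mu+n\min\Big\{\frac q\mu\log\frac1{\mu\delta},\ \mathrm{Pack}(N)\Big\}.
\]
Both variants can also be run non-adaptively with at most $nM+mk$ queries.
\end{theorem}

\begin{remark}
If $N$ lies in a ball of radius $R$, then $\mathrm{Pack}(N)\le(1+2R/\epsilon)^D$. The expected time is then $O(\epsilon^{-D}n)$, with a constant that does not depend on $\delta$.
\end{remark}

\begin{remark}
The dependence on $D$ is confined to the sample size and to a term that does not grow with $n$, in the following sense. For $n\ge2^Dm$ we have $mk\le193n/\mu$. So $\E Q=O(\frac n\mu(1+q\log\frac n\delta))$, and no run examines more than $O(\frac n\mu\log\frac n\delta)$ pairs, both with universal constants. Theorem 1 of \cite{sng} also requires at least of order $(g\mu)^{-2}$ queries per point. That requirement comes from Hoeffding's inequality and is absent here.
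\end{remark}

\subsection{The Minimax Number of Queries}

Theorem~\ref{thm:main} leaves a logarithm that is paid only by diffuse noise. We show that it cannot be removed. In the hard instance, a cluster may contain one point that is adjacent to only a small part of it. Until that point is found, the rest of the cluster looks like a clique, and nothing indicates which members are its neighbors. Each noise point must therefore be compared with many members of each cluster.

Fix $D$, $\epsilon$ and $g\in(0,1)$. Let $\mathcal F(\mu,q)$ be the class of distributions that satisfy Assumption~\ref{ass} with $\epsilon<\min\{R_0,R_s\}$ and with the given $\mu,g,q$. Let $Q^*$ be the infimum of $\sup_{\cP\in\mathcal F(\mu,q)}\E Q$ over all algorithms, adaptive and randomized, that succeed with probability at least $1-\delta$ throughout the class.

\begin{theorem}\label{thm:minimax}
Let $m$ be as in \eqref{eq:par}.
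\begin{enumerate}
\item[(a)] There is a universal $c_0>0$ such that, for $\mu\le c_0$, $0\le q\le1/2$, $\delta\le1/3$ and $n\ge2m$,
\[
Q^*=\Theta\Big(\frac n\mu\Big(1+q\log\frac1{\mu\delta}\Big)\Big).
\]
The constant in the lower bound is universal. The one in the upper bound depends only on $D$.
\item[(b)] If $0<q<1$ is fixed, $\mu\to0$, $\delta\to0$ and $n/m\to\infty$, then
\[
Q^*=(1+o(1))\,q(1-q)\,\frac n\mu\log\frac1{\mu\delta},
\]
and the pruned variant attains this value.
\end{enumerate}
\end{theorem}

The exponential factor in our sample size is also necessary, up to a polynomial in $D$.

\begin{proposition}\label{prop:dim}
If $D\ge2$, $\mu\le1/6$ and $2\le n\mu\le2^D/(7D^{1/4})$, then no algorithm succeeds with probability at least $2/3$ throughout $\mathcal F(\mu,0)$, however many queries it makes.
\end{proposition}

\subsection{Lower Bounds for Every Distribution}

The hard distribution behind Theorem~\ref{thm:minimax} depends on $n$ and has many small clusters. The next result needs no special construction, and it holds even if the algorithm knows $\cP$.

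\begin{theorem}\label{thm:instance}
Suppose that Assumption~\ref{ass} holds, with $\ell\ge2$ or $q>0$. There are $c,\epsilon_0,n_0>0$, depending only on $\cP$, such that for $\epsilon\le\epsilon_0$ and $n\ge n_0$, any algorithm that succeeds with probability at least $2/3$ satisfies the following.
\begin{enumerate}
\item[(a)] $\E Q\ge c\,\epsilon^{-D}n$.
\item[(b)] If it is non-adaptive, then $\E Q\ge c\,\epsilon^{-D}n\log(1/\epsilon)$.
\item[(c)] $n\ge c\,\epsilon^{-D}\log(1/\epsilon)$.
\end{enumerate}
\end{theorem}

\begin{remark}
For constant $\delta$, Theorem~\ref{thm:main} matches (b) and (c) for every such $\cP$, and it matches (a) whenever $N$ is bounded. In the excluded case of one cluster and no noise, no queries are needed.
\end{remark}

\section{Conclusion}

Adaptive queries remove the factor $\log n$ from the guarantee for SNG-DBSCAN, down to the smallest order of sample size at which recovery is possible. With bounded noise the query complexity is $\Theta(\epsilon^{-D}n)$. With unrestricted noise a factor $\log\frac1{\mu\delta}$ is unavoidable in the worst case, and we found its leading constant. For a fixed distribution with unbounded noise, our adaptive bounds can still differ by up to a factor $\log(1/\epsilon)$. We have not optimized the dependence of the sample size on $g$, treated level sets without separation, or run experiments.

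\section*{Broader Impact}

This work is theoretical. It may lower the cost of density clustering when comparisons are expensive. The guarantees rely on separation, and without it a single edge can merge two clusters.

\begin{thebibliography}{99}
\bibitem{alon} N. Alon and J. Spencer. \emph{The Probabilistic Method}. Wiley, 4th edition, 2016.
\bibitem{black} H. Black, A. Mazumdar and B. Saha. Learning partitions with optimal query and round complexities. arXiv:2505.05009, 2025.
\bibitem{bdl} N. Broutin, L. Devroye and G. Lugosi. Almost optimal sparsification of random geometric graphs. arXiv:1403.1274, 2014.
\bibitem{emz} H. Esfandiari, V. Mirrokni and P. Zhong. Almost linear time density level set estimation via DBSCAN. \emph{AAAI}, 2021.
\bibitem{ester} M. Ester, H.-P. Kriegel, J. Sander and X. Xu. A density-based algorithm for discovering clusters in large spatial databases with noise. \emph{KDD}, 1996.
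\bibitem{gantao} J. Gan and Y. Tao. DBSCAN revisited: mis-claim, un-fixability, and approximation. \emph{SIGMOD}, 2015.
\bibitem{qecc} D. García-Soriano, K. Kutzkov, F. Bonchi and C. Tsourakakis. Query-efficient correlation clustering. arXiv:2002.11557, 2020.
\bibitem{hartigan} J. A. Hartigan. \emph{Clustering Algorithms}. Wiley, 1975.
\bibitem{dbscanpp} J. Jang and H. Jiang. DBSCAN++: towards fast and scalable density clustering. \emph{ICML}, 2019.
\bibitem{sng} H. Jiang, J. Jang and J. Łącki. Faster DBSCAN via subsampled similarity queries. \emph{NeurIPS}, 2020. arXiv:2006.06743.
\bibitem{mazumdar} A. Mazumdar and B. Saha. Clustering with noisy queries. \emph{NIPS}, 2017.
\bibitem{mo} G. Mo, S. Song and H. Ding. Towards metric DBSCAN: exact, approximate, and streaming algorithms. \emph{Proc. ACM Manag. Data} 2(3), 2024.
\bibitem{penrose} M. D. Penrose. Connectivity of soft random geometric graphs. arXiv:1311.3897, 2013.
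\bibitem{rogers} C. A. Rogers. A note on coverings. \emph{Mathematika} 4, 1957.
\bibitem{xupham} H. Xu and N. Pham. Scalable density-based clustering with random projections. arXiv:2402.15679, 2024.
\bibitem{yun} S.-Y. Yun and A. Proutiere. Community detection via random and adaptive sampling. arXiv:1402.3072, 2014.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Upper bounds}

By Assumption~\ref{ass}, no edge joins two of the sets $C_1,\dots,C_\ell,N$, and
\begin{equation}\label{eq:mass}
\cP(B(x,r))\ge\mu(r/\epsilon)^D\quad(x\in C,\ r\le\epsilon),\qquad b(x)\le(1-g)\mu\quad(x\in N).
\end{equation}
In particular $\mu\le1$ and $L\ge L_0>2$. Let $r_0=\epsilon/(4DL_0)$, and let $Z\subseteq C$ be a maximal set with pairwise distances greater than $r_0$. The balls $B(z,r_0)$ with $z\in Z\cap C_j$ cover $C_j$. The balls $B(z,r_0/2)$ are disjoint, so \eqref{eq:mass} gives
\begin{equation}\label{eq:net}
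|Z|\le(8DL_0)^D/\mu=\delta e^L/4.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:backbone}]
Let $r=\epsilon/2-r_0\ge\frac\epsilon2(1-\frac1{2D})$. By \eqref{eq:mass} and Bernoulli's inequality, each $B(z,r)$ with $z\in Z$ has mass at least $\mu_0=2^{-D-1}\mu$. Put $h=\lceil m\mu_0/2\rceil\ge4L$. By the Chernoff bound, $B(z,r)$ contains fewer than $h$ reference points with probability at most $e^{-m\mu_0/8}\le e^{-L}$. So, except with probability $\delta/4$, we can choose for every $z$ a set $V_z$ of exactly $h$ reference points in $B(z,r)$. Condition on such data.

Call $z,z'\in Z$ \emph{linked} if $|z-z'|\le2r_0$, allowing $z=z'$. In that case all distances within $V_z\cup V_{z'}$ are at most $2r+2r_0=\epsilon$. Let $T\subseteq V_z$ and $T'\subseteq V_{z'}$ be disjoint sets of size at least $h/4$. Since $k\ge96/\mu_0\ge48m/h$, the probability that Step 1 finds no edge between them is at most
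\[
\Big(1-\frac h{4m}\Big)^{kh/4}\le e^{-kh^2/(16m)}\le e^{-3h}.
\]
There are at most $|Z|^24^h$ choices of $(z,z',T,T')$. Hence all such pairs of sets are joined by an edge, except with probability $|Z|^2e^{-h}\le\delta/4$. Assume that they are.

The graph induced on $V_z$ then has a component $T_z$ of size at least $h/4$. Otherwise some union of components would have size in $[h/4,h/2)$ and no edge to its complement in $V_z$. For linked $z,z'$, the sets $T_z$ and $T_{z'}$ either intersect or are joined by an edge.

Finitely many closed balls $B(z,r_0)$, $z\in Z\cap C_j$, cover the connected set $C_j$, so the links connect $Z\cap C_j$. Thus $K_j=\bigcup_{z\in Z\cap C_j}T_z$ is connected. It lies in $C_j$ by separation, and each $x\in C_j$ is within $r_0+r\le\epsilon$ of it.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
Given a landmark $x$, its number of neighbors among the reference points is $\mathrm{Bin}(m,b(x))$. Use \eqref{eq:mass} with the Chernoff bound when $x\in C$, and with Bernstein's inequality when $x\in N$. In both cases this number is on the wrong side of $(1-g/2)\mu m$ with probability at most $e^{-g^2\mu m/8}\le e^{-2L}$. So all roots are classified correctly, except with probability
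\[
Me^{-2L}\le(2Le^{-L})(e^{-L}/\mu)\le\delta/4.
\]
Inherited statuses are then correct, because no edge joins $C$ to $N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scan}]
If $M\mu\ge\log(4n/\delta)$, the first claim fails with probability at most $ne^{-M\mu}\le\delta/4$. Otherwise $M\mu\ge(1+1/L_0)L$. Each ball $B(z,\epsilon-r_0)$ with $z\in Z$ has mass at least $\mu(1-\frac1{4L_0})$, and $(1+\frac1{L_0})(1-\frac1{4L_0})\ge1$. So it contains no landmark with probability at most $e^{-L}$. By \eqref{eq:net}, all these balls contain landmarks except with probability $\delta/4$. Every point of $C$ is then within $\epsilon$ of a landmark.

Let $u_t=\int(1-b)^t\,d\cP$. An unpruned scan makes a $(t+1)$st query with probability at most $u_t$, and $x_{t+1}$ is a root with probability $u_t$. Both expectations are therefore at most $\sum_{t<M}u_t\le\Phi$.

The contribution of $C$ to $\Phi$ is at most $1/\mu$, and that of $N$ is at most $qM$. Finally, in an infinite i.i.d.\ sequence, the points of $N$ with no earlier neighbor have pairwise distances greater than $\epsilon$. Their expected number is $\sum_{t\ge0}\int_N(1-b)^t\,d\cP=\int_Nb^{-1}\,d\cP$. This integral is therefore at most $\mathrm{Pack}(N)$.
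\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The events of the three lemmas hold together with probability at least $1-\delta$. On them, in either variant, each sample point of $C_j$ is a core landmark or is joined to one in Step 4. That landmark is connected to a root by Step 2, and the root is joined to $K_j$ in Step 3. So $C_j\cap X_{[n]}$ is a component of $G$ with a core landmark. No component in $N$ has one. This proves success.

Steps 1, 2 and 3 cost at most $mk$, $M\Phi$ and $m\Phi$ in expectation. Step 4 of the basic variant costs at most $(n-M)\Phi$. This gives the first bound, and the simplified bound follows from Lemma~\ref{lem:scan} and $m\le n$.

Consider a pruned scan on the event of Lemma~\ref{lem:core}. For $x_i\in C$, the pruned list contains all landmark neighbors of $x_i$, so the scan is no longer than the unpruned one. This case contributes at most $1/\mu$ to the expectation. For $x_i\in N$, the length is the number of landmarks in $C$, which contributes at most $q(1-q)M$. The complementary event contributes at most
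\[
M^2e^{-2L}\le(4L^2e^{-L})\frac{\delta}{4\mu}\le\frac1\mu.
\]
With $M\le m$ this gives the second bound.

Every query in Steps 2 to 4 involves a landmark. Making all such queries in advance, along with those of Step 1, gives the non-adaptive version.
\end{proof}

\subsection{Lower bounds}

We may assume that an algorithm never repeats a query and is defined on every sequence of answers. Then $Q\le n^2$. Let $S$ be the event of success. By Cauchy--Schwarz, any random variable $Y$ satisfies
\begin{equation}\label{eq:cs}
\E[Y\one_S]\ge\PP(S)\,\E Y-\sqrt{\Var Y}.
\end{equation}

View an output as the relation ``$i$ and $i'$ lie in a common returned cluster'', including the case $i=i'$. Let $F_i$ be the event that the output is wrong and every pair on which it is wrong contains $i$. At most two of these events occur at once, so
\begin{equation}\label{eq:F}
\sum_i\PP(F_i)\le2(1-\PP(S)).
\end{equation}

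Call sets $A\subseteq C$ and $A'\subseteq\cX$ \emph{opposed, of mass $a$}, if $\cP(A)=\cP(A')=a>0$ and no cluster meets both. The \emph{null run} for $i$ is the run in which every query involving $i$ is answered no and all others are answered truthfully. Let $U_i$ be the union of the balls $B(x_{i'},\epsilon)$ over the indices $i'$ queried against $i$ in that run. The null run and $U_i$ do not depend on $x_i$. If $x_i\notin U_i$, the real run equals the null run. Define
\[
E_i=\{x_i\in A\setminus U_i\},\qquad W_i=\cP(A'\setminus U_i).
\]

\begin{lemma}[Switching]\label{lem:switch}
For opposed sets of mass $a$, any algorithm and any $w>0$,
\[
\sum_i\PP(S\cap E_i\cap\{W_i\ge w\})\le\ell+2a/w.
\]
\end{lemma}

\begin{proof}
At most $\ell$ sample points are alone in their cluster. Let $H_i$ be the part of $S\cap E_i\cap\{W_i\ge w\}$ on which $x_i$ is not alone. Condition on the algorithm's coins and on all points except $x_i$.

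Suppose that some position of $x_i$ makes $H_i$ hold. Then the output of the null run is correct on all pairs not containing $i$, and it places $i$ with another point of a cluster that meets $A$. Every position in $A'\setminus U_i$ gives the same output, and so makes $F_i$ hold. Conditionally, then, $H_i$ has probability at most $a$ and $F_i$ has probability at least $w$.

It follows that $\PP(H_i)\le(a/w)\PP(F_i)$. Now sum over $i$ and apply \eqref{eq:F}.
\end{proof}

\begin{lemma}\label{lem:linear}
Let $A,A'$ be opposed, of mass $a$, with $an\ge100\ell$. Suppose that $B(y,\epsilon)\cap A$ and $B(y,\epsilon)\cap A'$ have mass at most $\beta$ for all $y\in\cX$. If $\PP(S)\ge2/3$, then $\E Q\ge a^2n/(32\beta)$.
\end{lemma}

\begin{proof}
Put $t=a/(4\beta)$. By \eqref{eq:cs}, the expected number of indices $i$ such that $S$ holds and $x_i\in A$ is at least $\frac23an-\sqrt{an}$. We discard two kinds of them.

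First, one of the first $\lfloor t\rfloor$ queries involving $i$ may be answered yes. The real run follows the null run up to the first such answer. So $x_i$ lies in $A$ and in one of at most $t$ balls that do not depend on $x_i$. This has probability at most $t\beta=a/4$.

Second, at most $t$ queries may involve $i$, all answered no. Then $E_i$ holds and $W_i\ge3a/4$. By Lemma~\ref{lem:switch}, the expected number of these indices is at most $\ell+8/3$.

Each remaining index takes part in more than $t$ queries. Their expected number is at least $\frac5{12}an-\sqrt{an}-\ell-\frac83\ge an/4$. A query involves two indices, so $\E Q\ge t\,an/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The upper bounds follow from Theorem~\ref{thm:main}. For (b), note that $\Phi\le M\le(1+o(1))L_0/\mu$, $m=o(n)$ and $k=O(1/\mu)$. We turn to the lower bounds.

\emph{The distribution.} Fix $0<\tau\le1/20$ with $4\tau<1-q$, and suppose $\mu\le\tau/2$. Set
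\[
\ell=2\Big\lceil\frac\tau{2\mu}\Big\rceil,\qquad w=(1+\tau)\mu,\qquad t=\frac\tau n,\qquad u=\frac{1-q}\ell-w-t.
\]
Then $\tau/\mu\le\ell\le2\tau/\mu$. Since $n\ge1/\mu$, we have $w+t\le2\mu$, and so $\ell u\ge1-q-4\tau>0$.

Take a small $\eta>0$ with $(1+\eta)^D\le1+\tau$. The clusters are $\ell$ balls of diameter $R_0=(1+\eta)\epsilon$, and $N$ is one very large ball. All are at mutual distance at least $R_s=2\epsilon$. Put mass $q$ uniformly on $N$. In each $C_j$ choose antipodal boundary points $y_j,y_j'$, and let $\cP$ on $C_j$ be the sum of three uniform components:
\begin{itemize}
\item \emph{ordinary} points, of mass $w$, on $C_j$;
\item \emph{blind} points, of mass $u$, on $C_j\cap B(y_j,\eta\epsilon/3)$;
\item \emph{hidden} points, of mass $t$, on $C_j\cap B(y_j',\eta\epsilon/3)$.
\end{itemize}
For $x\in C_j$ and $r<R_0$, the set $x+(r/R_0)(C_j-x)$ lies in $C_j\cap B(x,r)$. So the thickness condition holds with $\rho=2^{-D}$. The ordinary component has density at least $\lambda_C:=\mu/(\rho v_D\epsilon^D)$. If $N$ is large enough, its density is at most $\lambda_N:=(1-g)\rho\lambda_C$. Thus $\cP\in\mathcal F(\mu,q)$. Fix an algorithm that succeeds on $\cP$ with probability at least $1-\delta$.

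\emph{An ideal model.} Generate each point by first drawing its \emph{type}, that is, its mixture component. In the \emph{ideal graph}, noise points are isolated, and two cluster points are adjacent exactly when they lie in the same cluster and are not a blind--hidden pair.

In the true graph, blind--hidden pairs are never adjacent. Two blind points of one cluster always are, as are two hidden points. An ordinary point within $(1-\eta)\epsilon/2$ of the center is adjacent to its whole cluster, and it lies there with probability $(\frac{1-\eta}{1+\eta})^D$. The probability that two noise points are adjacent tends to zero as $N$ grows. We can therefore choose $\eta$ and $N$ so that the two graphs differ with probability at most $\min\{\tau\delta,n^{-2}\}$.

On the ideal graph, the algorithm fails with probability at most $\delta'=(1+\tau)\delta$ and makes $\bar Q\le\E Q+1$ expected queries. Until \eqref{eq:lb} we work in this model and assume $q>0$.

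\emph{Turning a noise point into a hidden point.} Let $\Pi$ be the set of pairs $(i,j)$ such that $i$ is noise and $C_j$ has no hidden point. For such a pair, let $T_{ij}$ be the number of points of $C_j$ queried against $i$. Let $B_{ij}$ be the event that $S$ holds, $(i,j)\in\Pi$, and all of these $T_{ij}$ points are blind.

Condition on the coins and on the types, except that in clusters with no hidden point we do not reveal which points are blind. This determines the ideal graph and the true clustering, and hence $S$, $\Pi$ and every $T_{ij}$. The unrevealed points are independently blind with probability $\sigma=u/(u+w)$. Therefore
\[
\PP(B_{ij})=\E\big[\one_S\one\{(i,j)\in\Pi\}\,\sigma^{T_{ij}}\big].
\]

On $B_{ij}$, change the type of $i$ from noise to hidden in $C_j$. For fixed coins, this map on type vectors is injective and multiplies probabilities by $t/q$. It changes no answer that the algorithm receives, so the output still calls $i$ noise. The image thus lies in $F_i\cap\{i\text{ is hidden in }C_j\}$. For each $i$ these events are disjoint over $j$, so \eqref{eq:F} gives $\frac tq\sum_{i,j}\PP(B_{ij})\le2\delta'$.

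Put $z=\E[|\Pi|\one_S]$. Since $\sum_{(i,j)\in\Pi}T_{ij}$ is at most the number of queries, Jensen's inequality yields
\begin{equation}\label{eq:jensen}
\frac tq\,z\,\sigma^{\bar Q/z}\le2\delta'\le3\delta
\end{equation}
whenever $z>0$.

Let $J$ and $H$ count the noise points and the hidden points. Then $|\Pi|\ge J(\ell-H)$ and $\E[JH]\le n^2q\ell t=\tau\ell qn$. Applying \eqref{eq:cs} to $J$ gives
\[
z\ge\xi\ell qn,\qquad\text{where }\xi=1-\delta'-\tau-(qn)^{-1/2}.
\]
Also $\log(1/\sigma)\le w/u$. If $\xi>0$, solving \eqref{eq:jensen} for $\bar Q$ gives
\begin{equation}\label{eq:lb}
\E Q+1\ \ge\ \frac{\xi\,q(1-q-4\tau)}{1+\tau}\cdot\frac n\mu\cdot\log\frac{\tau^2\xi}{3\mu\delta}.
\end{equation}
(The inequality is trivial if the logarithm is negative.)

\emph{Part (b).} Here $\xi\to1-\tau$, and the logarithm in \eqref{eq:lb} is $(1+o(1))\log\frac1{\mu\delta}$. Since $\tau$ can be arbitrarily small, the claim follows.

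\emph{Part (a).} Take $\tau=1/20$ and $c_0=2400^{-2}$. Apply Lemma~\ref{lem:linear} to $\cP$, with $A$ the union of half the clusters and $A'$ the union of the rest. Here $a\ge1/4$ and $\beta=1/\ell$, and $n\ge2m\ge64L/\mu$ gives $an\ge100\ell$. Hence $\E Q\ge n\ell/512=\Omega(n/\mu)$, also when $q=0$.

If $qn<100$, then $qL_0\le2$ and this bound suffices. If $qn\ge100$, then $\xi\ge1/2$, $1-q-4\tau\ge3/10$, and the logarithm in \eqref{eq:lb} is at least $\frac12\log\frac1{\mu\delta}$. So \eqref{eq:lb} supplies the other term.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dim}]
Let $T$ be a solid circular cone with apex $0$ and height $\epsilon$, narrow enough that its diameter $R_0$ lies in $(\epsilon,2^{1/D}\epsilon]$. Let $\cP_1$ put mass $2\mu$ uniformly on each of $T$ and $-T$, and the remaining mass, at least $2\mu$, on a distant copy of $T$. Obtain $\cP_2$ by moving $-T$ far away. As above, shrinking $T$ about any of its points gives the thickness condition, now with $\rho=\Vol(T)/(v_DR_0^D)$. Both densities are at least $\mu/(\rho v_D\epsilon^D)$ on their supports. So both distributions lie in $\mathcal F(\mu,0)$. The first two cones form one cluster under $\cP_1$ and two under $\cP_2$.

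Couple the samples by the translation. The height of a uniform point of $T$, divided by $\epsilon$, has density $Ds^{D-1}$ on $[0,1]$. Points of $T$ and $-T$ can be adjacent only if their heights sum to at most $\epsilon$. This has probability $\binom{2D}D^{-1}\le2\sqrt D\,4^{-D}$. So the two graphs differ with probability at most $8\sqrt D(n\mu)^24^{-D}<1/6$. One of the two cones has no sample point with probability at most $2e^{-2n\mu}<1/6$.

With probability greater than $2/3$, then, the graphs agree while the correct outputs differ. The algorithm must fail with probability greater than $1/3$ on one of the two distributions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:instance}]
By the Lebesgue differentiation theorem, $\sup_{r>0}\cP(B(x,r))/r^D$ is finite for almost every $x$. Since $\cP$ has no atoms, there are sets $A\subseteq C_1$ and $A'\subseteq\cX\setminus C_1$ of equal mass $a>0$ on which this supremum is at most some $\Lambda<\infty$. These sets are opposed. With $\beta=\Lambda(2\epsilon)^D$,
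\begin{equation}\label{eq:beta}
\cP(B(x,2\epsilon))\le\beta\qquad(x\in A\cup A').
\end{equation}
An $\epsilon$-ball that meets $A\cup A'$ therefore has mass at most $\beta$, and Lemma~\ref{lem:linear} gives (a).

For (b), Markov's inequality lets us fix the coins so that $\PP(S)\ge1/3$ and the number of queries is at most three times its expectation. It suffices to show that such a deterministic algorithm cannot have $Q\le n\log(1/\beta)/(32\beta)$. Suppose that it does. Below, $o(\cdot)$ refers to $\beta\to0$ and $n\to\infty$, at any relative rate.

Let $d_i$ be the number of queries involving $i$. Put $d=\min\{n,\log(1/\beta)/(8\beta)\}$ and $I=\{i:d_i\le d\}$, so that $|I|\ge n/2$. Let $w=a(1-\beta)^d$. For $\beta\le1/2$ we have $w\ge ae^{-2\beta d}\ge a\beta^{1/4}$, and also $w\ge ae^{-2}$ if $n\le1/\beta$. Thus $nw^2\ge a^2\min\{e^{-4}n,\beta^{-1/2}\}$, and
\begin{equation}\label{eq:w}
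nw^2\to\infty,\qquad\beta/w^2\to0.
\end{equation}

For $i\in I$, a fixed $x\in A\cup A'$ lies outside $U_i$ with probability $(1-b(x))^{d_i}\ge w/a$. Hence $\E W_i\ge w$ and $\PP(E_i)\ge w$. If $|x-x'|>2\epsilon$, the events $x\notin U_i$ and $x'\notin U_i$ have nonpositive covariance, because
\begin{equation}\label{eq:neg}
1-b(x)-b(x')\le(1-b(x))(1-b(x')).
\end{equation}
Integrating over $x,x'\in A'$ and using \eqref{eq:beta} for the closer pairs gives $\Var W_i\le\beta\,\E W_i$. By Chebyshev's inequality, $\PP(W_i<w/2)\le4\beta/w$. Let $Y=\sum_{i\in I}\one_{E_i}$. Lemma~\ref{lem:switch} with threshold $w/2$, together with \eqref{eq:w}, gives
\begin{equation}\label{eq:small}
\E[Y\one_S]\le\ell+4a/w+4n\beta/w=o(nw).
\end{equation}

On the other hand, $\E Y\ge nw/2$. For distinct $i,i'\in I$, condition on $x_i,x_{i'}\in A$ and ignore a possible query between them. This costs a factor of at most $(1-\beta)^{-1}$ for each index. If $|x_i-x_{i'}|>2\epsilon$, apply \eqref{eq:neg} to each point queried against both. Otherwise drop the constraints on the points queried against $i'$ and use \eqref{eq:beta}. We obtain
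\[
\PP(E_i\cap E_{i'})\le\frac{\PP(E_i)\PP(E_{i'})}{(1-\beta)^2}+\frac{\beta\,\PP(E_i)}{1-\beta}.
\]
Hence $\Var Y\le\E Y+O(\beta)(\E Y)^2+2n\beta\,\E Y=o((\E Y)^2)$. By \eqref{eq:cs}, $\E[Y\one_S]\ge(\frac16-o(1))nw$. This contradicts \eqref{eq:small} and proves (b).

For (c), any algorithm can be simulated non-adaptively by querying all pairs. So (b) gives $\binom n2\ge c\,\epsilon^{-D}n\log(1/\epsilon)$.
\end{proof}

\end{document}
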